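# SOLUTION OF LINEAR COMPLEMENTARITY PROBLEMS BY A FIXED LIST OF LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given a real $n\times n$ matrix $M$ and a vector $q$, the linear complementarity problem asks for a vector $z$ with

$$Mz+q\ge 0,\qquad z\ge 0,\qquad z^T(Mz+q)=0 .$$

For certain matrices Mangasarian found one linear function, independent of $q$, whose minimization under the two linear constraints solves the problem. We ask how many such functions, chosen before $q$ is known, are needed when $M$ is a P-matrix. (A P-matrix has positive principal minors.) One function for each of the $2^n$ complementary cones is enough. We show that every P-matrix has a function which works on at least $2n$ cones. For an explicit nonsymmetric positive definite matrix no function works on more, so that at least $2^{n-1}/n$ are needed. For symmetric positive definite matrices $O(2^n/n)$ functions suffice, and suitable Cauchy matrices need $2^{\,n-O(\sqrt n\log n)}$.

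## 1. INTRODUCTION

Let $M$ be an $n\times n$ P-matrix. For each $q$ in $R^n$ the linear complementarity problem

$$w=Mz+q\ge 0,\qquad z\ge 0,\qquad z^Tw=0 \tag{1}$$

has exactly one solution [3]. We say that the linear program

$$\text{minimize } p^Tz\quad\text{subject to}\quad Mz+q\ge 0,\quad z\ge 0 \tag{2}$$

*succeeds* if it has a solution and each of its solutions solves (1). Mangasarian [5,6] gave classes of matrices for which a single cost vector $p$ succeeds for every feasible $q$. His report [6] ends with a table of such matrices and vectors, and with the hope of enlarging it. One way to enlarge it is to allow several vectors for each matrix. We therefore study the least length $\nu(M)$ of a list of cost vectors such that, for every $q$, some member of the list succeeds.

The earlier work that we know of on cost vectors independent of $q$ concerns the case $\nu(M)=1$. Mangasarian's matrices, now called hidden Z-matrices, were related to least elements by Cottle and Pang [2]. Pang and Chandrasekaran [10] showed that for P-matrices the same vectors $p$ give short pivoting paths for $M^T$. By the converse of Morris and Lawrence [8], a P-matrix has $\nu(M)=1$ exactly when it is a hidden Z-matrix. In the symmetric case this is a question on simplicial cones [4,8]. Direct sums of small matrices with $\nu(M)>1$ give exponential lower bounds, with a base less than 2. We show that the correct base is 2, the base of complete enumeration, even for symmetric positive definite matrices.

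In Section 2 we express $\nu(M)$ as a covering number. We prove that some vector always works on $2n$ cones (Theorem 1) and give upper bounds (Theorem 2). In Section 3 we show that $2n$ is best possible for every $n$ (Theorem 3). In Section 4 we obtain the lower bound for symmetric positive definite matrices (Theorem 4). A table at the end collects the results.

The lower bounds concern programs of the form (2) with $p$ chosen from $M$ alone, as in the table of [6]. If $p$ may depend freely on $q$, then a successful $p$ always exists [7].

## 2. COST VECTORS THAT SERVE SEVERAL CONES

Let $\alpha\subseteq\{1,\dots,n\}$. The solution of (1) has *type* $\alpha$ if $w_i=0$ for $i\in\alpha$ and $z_i=0$ for $i\notin\alpha$. The vectors $q$ for which this holds form the complementary cone of $\alpha$. Since $M_{\alpha\alpha}$ is nonsingular, each $p$ has a unique representation

$$p=M^Ty+v,\qquad y_i=0\ \ (i\notin\alpha),\qquad v_i=0\ \ (i\in\alpha). \tag{3}$$

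We say that $p$ *serves* $\alpha$ if $y+v>0$. This is the inequality $(I-M^T)y+p>0$ of [6, Lemma 1]. Let $\mu(M)$ be the largest number of sets served by one vector.

**Lemma 1.** For a P-matrix $M$, the number $\nu(M)$ is the least number of vectors which together serve all $2^n$ sets. In particular $\nu(M)\ge 2^n/\mu(M)$.

**Proof:** Let the solution $z$ of (1) have type $\alpha$. For any $z'$ and $w'=Mz'+q$, equation (3) gives

$$p^Tz'-p^Tz=\sum_{i\in\alpha}y_iw'_i+\sum_{i\notin\alpha}v_iz'_i .$$

The $n$ numbers $w'_i$ $(i\in\alpha)$ and $z'_i$ $(i\notin\alpha)$ are affine coordinates with origin $z$, and they are nonnegative on the feasible set. So if $p$ serves $\alpha$, then $z$ is the only solution of (2).

If $z+w>0$, all small nonnegative values of these coordinates are feasible, and (2) succeeds only if $p$ serves $\alpha$. Every $\alpha$ occurs in this way: let $z$ and $w$ be the indicator vectors of $\alpha$ and of its complement, and put $q=w-Mz$. □

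Call $p$ *generic* if it lies in no subspace spanned by $n-1$ columns of $(I,M^T)$. For generic $p$ the served sets correspond one to one to the solutions of

$$v=p-M^Ty\ge 0,\qquad y\ge 0,\qquad y^Tv=0 . \tag{4}$$

Serving a set is an open condition, so $\mu(M)$ is attained at a generic vector.

**Lemma 2.** For a P-matrix, every generic vector serves an even number of sets.

**Proof:** The principal minors of $-M^T$ are nonzero. By Murty's parity theorem [9], the number of solutions of (4) therefore has the same parity for all generic $p$. Solving (1) with some $q<0$ gives $z\ge0$ with $Mz>0$. Then (4) implies $z^Tp=y^TMz+v^Tz\ge0$. Hence (4) has no solution when $z^Tp<0$. □

**Theorem 1.** Every P-matrix of order $n$ has $\mu(M)\ge 2n$.

**Proof:** For $n=1$ take $p=1$. For $n>1$, let $p'$ serve a family $\mathcal F$ of $2n-2$ sets for the leading principal submatrix of order $n-1$. Put $p=(p',t)$. For $\alpha\in\mathcal F$, the only component of $(y,v)$ in (3) that depends on $t$ is $v_n$. It has the form $t-t_\alpha$, so $p$ serves $\alpha$ when $t>t_\alpha$.

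Choose $\alpha\in\mathcal F$ with $t_\alpha$ largest, and let $\gamma=\alpha\cup\{n\}$. At $t=t_\alpha$ the representations for $\alpha$ and $\gamma$ coincide, with $y_n=0$ and $y_i+v_i>0$ for $i<n$. In the representation for $\gamma$, the component $y_n$ increases with $t$ at the rate $\det M_{\alpha\alpha}/\det M_{\gamma\gamma}>0$. So for $t$ slightly above $t_\alpha$, the vector $p$ serves $\gamma$ and all of $\mathcal F$. Thus $\mu(M)\ge 2n-1$, and $\mu(M)$ is even by Lemma 2. □

**Theorem 2.** (a) Every P-matrix of order $n\ge2$ has $\nu(M)\le 2^{n-2}$.

(b) There is an absolute constant $C$ such that every symmetric positive definite matrix of order $n$ has $\nu(M)\le C\,2^n/n$.

**Proof:** For disjoint index sets $\beta$ and $J$ let

$$M'=M_{JJ}-M_{J\beta}M_{\beta\beta}^{-1}M_{\beta J}.$$

This is a P-matrix, and it is symmetric positive definite if $M$ is. Extend a vector $p'$ in $R^J$ by zeros, and represent it as in (3) for the set $\beta\cup\alpha$, where $\alpha\subseteq J$. Eliminating $y_\beta$ shows that $(y_J,v_J)$ is the representation of $p'$ for $M'$ and $\alpha$. Now add

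$$\theta\Big(\sum_{i\in\beta}M^Te_i+\sum_{i\notin\beta\cup J}e_i\Big),$$

where the $e_i$ are the unit vectors. This leaves $(y_J,v_J)$ unchanged and raises the other components of $y+v$ by $\theta$. For large $\theta$ we obtain one vector which serves $\beta\cup\alpha$ for $M$ whenever $p'$ serves $\alpha$ for $M'$.

(a) Take $J=\{1,2\}$ and each of the $2^{n-2}$ possible sets $\beta$. By Theorem 1 some $p'$ serves all four subsets of $J$.

(b) Let $J$ be the complement of $\beta$, and take $p'_i=\sqrt{M'_{ii}}$. This vector serves the empty set. It also serves each singleton $\{j\}$, because then $y_j>0$ and

$$v_i=\sqrt{M'_{ii}}-M'_{ij}\big/\sqrt{M'_{jj}}>0\qquad(i\ne j).$$

So one vector serves $\beta$ and all sets obtained by adding one element to it. Cooper, Ellis and Kahng [1] proved that there is a family of $O(2^n/n)$ sets from which every subset of $\{1,\dots,n\}$ arises by deleting at most one element. Let $\beta$ run through their complements. □

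## 3. A POSITIVE DEFINITE MATRIX THAT ATTAINS THE BOUND

Let $S$ be the skew-symmetric matrix with entries $1$ below the diagonal and $-1$ above it. The matrix $M=I+3nS$ satisfies $z^TMz=z^Tz$. It is therefore positive definite, and hence a P-matrix.

**Theorem 3.** The $n\times n$ matrix $M=I+3nS$ has $\mu(M)=2n$. Consequently $\nu(M)\ge 2^{n-1}/n$.

**Proof:** By Theorem 1 and Lemma 1, it suffices to show that (4) has at most $2n$ solutions for generic $p$. Put

$$u_i=3n\Big(\sum_{j\le i}y_j-\sum_{j>i}y_j\Big),\qquad i=0,\dots,n .$$

These equations are equivalent to $u_i=u_{i-1}+6ny_i$ and $u_n=-u_0$. They give $v_i=p_i+u_{i-1}+(3n-1)y_i$. So the conditions $y_i\ge0$, $v_i\ge0$, $y_iv_i=0$ say that

$$(3n-1)\,y_i=\max(0,\,-p_i-u_{i-1}).$$

Define

$$\lambda=\frac{3n+1}{3n-1},\qquad \phi_i(u)=u+(1+\lambda)\max(0,-p_i-u),\qquad G_i=\phi_i\circ\dots\circ\phi_1,$$

with $G_0$ the identity. Then $u_i=G_i(u_0)$, and the solutions of (4) correspond one to one to the zeros of

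$$g(u)=u+G_n(u).$$

Each $\phi_i$ has slopes $1$ and $-\lambda$. Convexity of $\log\frac{1+t}{1-t}$ on $[0,\frac13]$ gives $\lambda^n\le2$. Hence every slope of $g$ is at least $-1$.

Let $a$ be a zero of $g$ and $\alpha$ the corresponding served set. Since $p$ is generic, all the numbers $G_{i-1}(a)+p_i$ are nonzero. Thus $g$ has slope $1+(-\lambda)^{|\alpha|}$ near $a$. Call $a$ even or odd according to the parity of $|\alpha|$. The slope is at least $2$ at an even zero and is negative at an odd zero, so the two kinds alternate. By Lemma 2 there are equally many of each. It remains to show that there are at most $n$ even zeros.

For an even zero $a$ let

$$h_a=\min_i\ \lambda^{1-i}\,|G_{i-1}(a)+p_i|>0,$$

and let $i(a)$ attain the minimum. Since $G_{i-1}$ has Lipschitz constant $\lambda^{i-1}$, the function $g$ is affine on $[a-h_a,a+h_a]$. Hence $g(a+h_a)\ge2h_a$ and $g(a-h_a)\le-2h_a$. As no slope is less than $-1$, every other zero is at distance at least $3h_a$ from $a$.

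Two even zeros $a<b$ have a zero between them, so $b-a\ge3(h_a+h_b)$. If $i(a)=i(b)=i$, then also

$$b-a=|G_n(a)-G_n(b)|\le\lambda^{n-i+1}|G_{i-1}(a)-G_{i-1}(b)|\le\lambda^n(h_a+h_b)\le2(h_a+h_b),$$

which is impossible. So the indices $i(a)$ are distinct. □

A principal pivot gives a symmetric example with integer entries of polynomial size, at the cost of half the exponent.

**Corollary 1.** Let $n=2m$ and $W=3mS$, with $S$ of order $m$. Then

$$M=\begin{bmatrix}I&-W\\ W&I-W^2\end{bmatrix}$$

is symmetric positive definite and $\nu(M)\ge2^{n/2}/n$.

**Proof:** The matrix is symmetric, and its first diagonal block and the Schur complement of that block both equal $I$. Exchanging the first halves of $z$ and $w$ turns $M$ into the positive definite matrix

$$\tilde M=\begin{bmatrix}I&W\\ W&I\end{bmatrix}.$$

This affine change of variables preserves feasibility and complementarity, and its linear part does not depend on $q$. Hence $\nu(M)=\nu(\tilde M)$. Suppose that $(p,p')$ serves, for $\tilde M$, the set consisting of a copy of $\alpha$ in each half. Adding the two halves of (3) shows that $p+p'$ serves $\alpha$ for $I+W$. Thus $\nu(\tilde M)\ge\nu(I+W)\ge2^{m-1}/m$. □

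## 4. SYMMETRIC POSITIVE DEFINITE MATRICES

We recover the full exponent with Cauchy matrices $M_{ij}=1/(x_i+x_j)$. The solutions of (4) will be represented by polynomials whose differences have roots in prescribed intervals. When the last two nodes $x_i$ are very close, we can set aside a controlled part of the solutions, divide by a common linear factor, and remove one node.

Fix nodes $0<x_1<\dots<x_m$. For a real polynomial $P$ of degree less than $m$ put

$$L_i^+(P)=P(x_i),\qquad L_i^-(P)=(-1)^{i-1}P(-x_i).$$

Call $P$ *admissible* if $P\ne0$ and $L_i^+(P)L_i^-(P)\ge0$ for all $i$. We identify signs with $\pm1$, and write $\|P\|$ for the Euclidean norm of the coefficients.

**Lemma 3.** A polynomial is admissible if and only if it has the form

$$P(\zeta)=\kappa\prod_{j=1}^{m-1}(\rho_j-\epsilon_j\zeta),\qquad \kappa\ne0,\quad\epsilon_j=\pm1,\quad x_j\le\rho_j\le x_{j+1}. \tag{5}$$

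In that case $\pi_iL_i^\pm(P)\ge0$, where $\pi_i=(\operatorname{sgn}\kappa)\prod_{j<i}(-\epsilon_j)$.

**Proof:** Given (5), the inequalities follow from the signs of the factors, and they imply admissibility.

Conversely let $P$ be admissible, and write $P(\zeta)P(-\zeta)=R(\zeta^2)$. Then $(-1)^{i-1}R(x_i^2)\ge0$, so Lagrange interpolation gives

$$R(\xi)=\sum_i c_i\prod_{j\ne i}(x_j^2-\xi)$$

with nonnegative $c_i$, not all zero. Thus $R$, and hence $P$, has degree $m-1$. If all $c_i>0$, then $R$ changes sign between $x_j^2$ and $x_{j+1}^2$ for each $j$. By continuity its roots are in every case numbers $\rho_j^2$ with $x_j\le\rho_j\le x_{j+1}$. They are the squares of the roots of $P$. □

The induction requires more general families than those served by a vector. A *scheme* of order $m$ is a finite set $F$ together with, for each node $i=1,\dots,m$, a partition of $F$ into an ordered list of nonempty blocks, each block having a sign. At a node $i<m$ there are at most two blocks. If there are two, the first has sign $-$, the second has sign $+$, and we say that the node *varies*. This term is used only for $i<m$. We write $\sigma_i(a)$ for the sign of the block of $a$ at node $i$. Every subset of a scheme is a scheme.

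A nonzero polynomial $P$ of degree less than $m$ *fits* the ordered pair $(a,b)$ if the following hold at every node $i$:

- If $a$ and $b$ share a block of sign $\sigma$, then $L_i^\sigma(P)=0$.
- If the block of $a$ precedes that of $b$, then both $L_i^\pm(P)\ge0$. If it follows that of $b$, then both $L_i^\pm(P)\le0$.

Such a polynomial is admissible.

An *$\eta$-realization* of $F$ consists of distinct polynomials $P_a$ $(a\in F)$ of degree less than $m$ with the following property. For $a\ne b$ and $d(a,b)=\|P_b-P_a\|$, the polynomial $(P_b-P_a)/d(a,b)$ is within $\eta$ of a polynomial $T_{ab}$ of norm one which fits $(a,b)$. The scheme is *realizable* if it has an $\eta$-realization for every $\eta>0$. Subsets of realizable schemes are realizable.

Let $N(m,t,k)$ be the largest size of a scheme that is realizable on $x_1,\dots,x_m$, has at most $t$ blocks at node $m$, and has at most $k$ varying nodes. Put $N=0$ for $k<0$. Two members of such a scheme cannot share blocks at all nodes, since a fitting polynomial would have $m$ roots. Hence $N(m,t,k)\le t2^k$ and $N(1,t,k)\le t$.

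**Lemma 4.** Let $2\le m\le n$, let $r$ be a positive integer, and fix $x_1,\dots,x_{m-1}$. If $x_m=x_{m-1}+\delta$ with $\delta>0$ sufficiently small, then for $1\le t\le2n$ and $0\le k<n$,

$$N(m,t,k)\le t(16n)^r+12t\,N(m,t,k-r)+N(m-1,t+2,k). \tag{6}$$

**Proof:** Up to renaming, only finitely many schemes are in question. So for small $\delta$, each one that is realizable is also realizable along a sequence $\delta\to0$. It suffices to cover such a scheme $F$ by

- a set of size at most $t(16n)^r$,
- at most $12t$ subsets, each with at most $k-r$ varying nodes, and
- a set of size at most $N(m-1,t+2,k)$.

We may assume that exactly $k$ nodes vary. We may also assume $k\ge r$, since otherwise $|F|\le t2^r$.

Take a $\delta^2$-realization for each $\delta$ in the sequence. Pass to a subsequence along which every $T_{ab}$ has a limit $D_{ab}$ and every ratio of two distances has a limit in $[0,\infty]$. Write $x=x_{m-1}$. Each $D_{ab}$ has the form (5) with $\rho_{m-1}=x$. Therefore, counting multiplicities,

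$$D_{ab}\ \text{ has either one or two roots of modulus } x. \tag{7}$$

Call a nonempty set $E\subseteq F$ a *cluster* if $d(a,b)=o(d(a,c))$ whenever $a,b\in E$ and $c\notin E$. Choose a minimal cluster $E$ among those in which more than $k-r$ nodes vary. The set $F$ is one such cluster, and $E$ has at least two members.

Let $\Delta$ be the diameter of $E$. The equivalence relation $d(a,b)=o(\Delta)$ divides $E$ into at least two *classes*. Each class is a cluster, so by minimality it has at most $k-r$ varying nodes.

(a) *There are at most $t(16n)^r$ members outside $E$.*

Call a node $i$ *good* if $i\le m-2$ and it either varies in $E$ or does not vary in $F$. At most $r$ of the nodes $1,\dots,m-1$ are not good, and $m-1$ is one of them. So the good nodes form at most $r$ runs of consecutive indices.

Let $c\notin E$ and $\sigma_i=\sigma_i(c)$. Since $E$ is a cluster, $D=D_{ac}$ is the same for all $a\in E$. Write $D$ in the form (5). At a good node some member of $E$ shares the block of $c$, so $D(\sigma_ix_i)=0$. In particular $\rho_{i-1}=x_i$ or $\rho_i=x_i$.

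Consider one run, and let $j$ be its first node with $\rho_j=x_j$. If there is none, let $j$ be the node just after the run. For $i<j$ in the run we have $\rho_{i-1}=x_i<\rho_i$, so $\epsilon_{i-1}=\sigma_i$. For $i>j$ in the run, induction gives $\rho_{i-1}<x_i=\rho_i$, so $\epsilon_i=\sigma_i$. The signs of Lemma 3 therefore satisfy

$$\pi_{i-1}=-\sigma_i\pi_i\quad(i<j),\qquad\quad \pi_{i+1}=-\sigma_i\pi_i\quad(i>j). \tag{8}$$

In both cases $D$ has only one root of modulus $x_i$, so $L_i^{-\sigma_i}(D)\ne0$. If node $i$ varies in $E$, comparing $c$ with a member of $E$ in the other block shows that this number has sign $\sigma_i$. Hence $\sigma_i=\pi_i$. If node $i$ does not vary in $F$, then $\sigma_i$ does not depend on $c$.

Thus $\pi_i$ determines $\sigma_i$ at every node $i\ne j$ of the run. By (8), all signs of $c$ on the run are determined by $j,\pi_{j-1},\sigma_j,\pi_{j+1}$, omitting any sign whose index is outside the run. This leaves at most $8n$ possibilities for each run. Counting also the remaining signs and the block at node $m$, we obtain $|F\setminus E|\le t\,2^r(8n)^r$.

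(b) *Let $H\subseteq E$ and $s=\pm1$. Suppose that $D_{ab}(sx)=0$ whenever $a,b\in H$ lie in different classes. Then at most $6t$ classes contain a pair of distinct $a,b\in H$ with $D_{ab}(sx)\ne0$.*

For such a pair, the last root $\epsilon_{m-1}\rho_{m-1}$ of $T_{ab}$ eventually lies between $-sx_{m-1}$ and $-sx_m$. Hence

$$L_i^{-s}(P_b-P_a)=O(\delta)\,d(a,b)=o(\delta\Delta),\qquad i=m-1,\,m. \tag{9}$$

At each of these two nodes make a record. If $a$ and $b$ share a block, record that block. Its sign is $-s$, because $D_{ab}(sx)\ne0$. Otherwise record a boundary between consecutive blocks which separates $a$ from $b$. There are at most $3(2t-1)$ possible pairs of records.

Suppose that two such pairs $(a,b)$ and $(a',b')$, from different classes, have the same records. We claim that

$$L_i^{-s}(P_{a'}-P_a)=o(\delta\Delta),\qquad i=m-1,\,m. \tag{10}$$

If a block was recorded, the left side is $O(\delta^2\Delta)$. If a boundary was recorded, the value of $L_i^{-s}$ at either member before it is at most its value at either member after it, plus $O(\delta^2\Delta)$. Together with (9), this puts all four values within $o(\delta\Delta)$ of each other. This proves (10).

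Now $d(a,a')/\Delta$ has a positive limit. So $(P_{a'}-P_a)/d(a,a')$ is $o(\delta)$ at both $-sx$ and $-s(x+\delta)$. Its limit $D_{aa'}$ therefore has a double root at $-sx$. It also vanishes at $sx$, contrary to (7). This proves (b).

(c) *After at most $12t$ classes are removed, at most $N(m-1,t+2,k)$ members of $E$ remain.*

Fix $a_0\in E$ and put $Q_a=\lim\,(P_a-P_{a_0})/\Delta$ for $a\in E$. Then $Q_b-Q_a$ is zero within a class, and is a positive multiple of $D_{ab}$ otherwise. By (7), any two of the points $(Q_a(x),Q_a(-x))$ agree in a coordinate. It follows that all of them agree in the same coordinate. So (b) applies to $E$ for some $s$. Removing at most $6t$ classes leaves a set $E_1$ in which $D_{ab}(sx)=0$ for all $a\ne b$.

Let $\hat P$ be the quotient of $P$ on division by $x-s\zeta$, the remainder being discarded. This operation is linear, and on $E_1$ we have $D_{ab}=(x-s\zeta)\hat D_{ab}$. By Lemma 3, $\hat D_{ab}$ is admissible for $x_1,\dots,x_{m-1}$. For $i\le m-2$ the numbers $L_i^\pm(\hat D_{ab})$ are positive multiples of $L_i^\pm(D_{ab})$, so we keep the blocks at these nodes. We must construct new blocks at node $m-1$.

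The two numbers $L_{m-1}^\pm(\hat D_{ab})$ do not have opposite signs, and by (7) they are not both zero. Order $E_1$ by the values $(L_{m-1}^++L_{m-1}^-)(\hat P_a)$ for small $\delta$. This gives a total order $\prec$ with

$$L_{m-1}^\pm(\hat D_{ab})\ge0\qquad\text{whenever } a\prec b. \tag{11}$$

Let $U=\{a\in E_1:\sigma_{m-1}(a)=-s\}$, and let $H$ be the smallest interval of this order that contains $U$. The number $L_{m-1}^{-s}(\hat Q_a)$ is nondecreasing in $a$ by (11), and it is constant on $U$. Hence it is constant on $H$. So (b) applies to $H$ with $-s$ in place of $s$. After removing at most $6t$ further classes, we obtain a set $E_2$ such that $\hat D_{ab}(-sx)=0$ for all distinct $a,b\in H\cap E_2$. We make $H\cap E_2$, if it is nonempty, a block of sign $-s$.

For distinct $a,b\in E_1\setminus U$ we have $T_{ab}(sx)=0$ exactly. Consequently

$$T_{ab}(sx_m)=-\delta\,\hat T_{ab}(sx_m),\qquad T_{ab}(-sx_m)=(2x+\delta)\,\hat T_{ab}(-sx_m).$$

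For either sign $\sigma$, it follows that $L_m^\sigma(T_{ab})$ is a positive multiple of a number tending to $-s\,L_{m-1}^\sigma(\hat D_{ab})$. So if $a$ and $b$ share a block of sign $\sigma$ at node $m$, then $L_{m-1}^\sigma(\hat D_{ab})=0$. If their blocks at node $m$ differ, then $\prec$ preserves the order of those blocks when $s=-1$ and reverses it when $s=1$.

The blocks at node $m$ thus divide $E_1\setminus U$ into at most $t$ intervals, and deleting $H$ splits at most one of these in two. We take the nonempty intersections of the resulting pieces with $E_2$, with their old signs, as the other blocks at node $m-1$.

Now $E_2$ is a scheme of order $m-1$ with at most $t+2$ blocks at its last node and at most $k$ varying nodes. Each $\hat D_{ab}$ fits $(a,b)$. The normalized differences of the $\hat P_a$ converge to the polynomials $\hat D_{ab}/\|\hat D_{ab}\|$, so this scheme is realizable. This proves (c), and (6) follows from (a) and (c). □

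**Theorem 4.** For every $n$ there are rational numbers $0<x_1<\dots<x_n$ such that the symmetric positive definite matrix $M_{ij}=1/(x_i+x_j)$ satisfies

$$\mu(M)\le(384n^3)^{\lceil\sqrt n\,\rceil}.$$

Consequently $\nu(M)\ge2^{\,n-O(\sqrt n\log n)}$.

**Proof:** Let $r=\lceil\sqrt n\,\rceil$ and $x_1=1$. Choose rational $x_2,\dots,x_n$ in turn by Lemma 4. The matrix $M$ is positive definite because it is the Gram matrix of the functions $e^{-x_i\tau}$ on $\tau\ge0$.

Let $F$ be the family of sets served by a vector $p$. At node $i$, place the sets that omit $i$ in a block of sign $-$, followed by those that contain $i$ in a block of sign $+$. For $\alpha\in F$ with representation $(y^\alpha,v^\alpha)$ in (3), put

$$P_\alpha(\zeta)=\sum_jy_j^\alpha\prod_{l\ne j}(\zeta+x_l).$$

Then

$$L_i^+(P_\beta-P_\alpha)=(v_i^\alpha-v_i^\beta)\prod_l(x_i+x_l),\qquad L_i^-(P_\beta-P_\alpha)=(y_i^\beta-y_i^\alpha)\prod_{l\ne i}|x_l-x_i| .$$

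So $P_\beta-P_\alpha$ fits $(\alpha,\beta)$ whenever $\alpha\neq\beta$. Hence $F$ is realizable and $\mu(M)\le N(n,2,n-1)$.

Put $t_m=2(n-m+1)$ and $f(k)=\max_mN(m,t_m,k)$. Summing (6) over $m$, and using $t_m\le2n$ and $N(1,t_1,k)\le2n$, we obtain

$$f(k)\le2n^2(16n)^r+24n^2f(k-r).$$

Since $f$ vanishes at negative arguments and $n-1<r^2$, it follows that

$$f(n-1)\le2n^2(16n)^r\sum_{j=0}^{r-1}(24n^2)^j\le(384n^3)^r .$$

Lemma 1 gives the bound on $\nu(M)$. □

The matrices of Theorem 4 have positive entries. By [6, Theorem 6(d),(e)], one cost vector suffices for a nonnegative matrix with a strictly dominant diagonal. If dominance is replaced by symmetric positive definiteness, then for each $c<2$ and all large $n$ even $c^n$ cost vectors may be too few.

Table 1 summarizes the results. In its last two rows the largest value of $\nu(M)$ is $2^{\,n-o(n)}$. We have not determined its exact order in either row, nor the least value of $\mu(M)$ in the symmetric case.

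**TABLE 1**

**Cost Vectors Chosen Independently of $q$, for Matrices of Order $n\ge2$**

| Class of matrices $M$ | Least value of $\mu(M)$ | Largest value of $\nu(M)$ |
|---|---|---|
| P-matrices that are hidden Z-matrices [5,6] | $2^n$ | $1$ |
| All P-matrices, or all positive definite matrices (not necessarily symmetric) | exactly $2n$ | between $2^{n-1}/n$ and $2^{n-2}$ |
| Symmetric positive definite matrices | between $2n$ and $n^{O(\sqrt n)}$ | between $2^{\,n-O(\sqrt n\log n)}$ and $O(2^n/n)$ |

## REFERENCES

1. J. N. Cooper, R. B. Ellis & A. B. Kahng, "Asymmetric binary covering codes," J. Combin. Theory Ser. A 100, 2002, 232-249.
2. R. W. Cottle & J.-S. Pang, "On solving linear complementarity problems as linear programs," Math. Prog. Study 7, 1978, 88-107.
3. R. W. Cottle, J.-S. Pang & R. E. Stone, "The linear complementarity problem," Academic Press, Boston, 1992.
4. L. M. Kelly, K. G. Murty & L. T. Watson, "CP-rays in simplicial cones," Math. Prog. 48, 1990, 387-414.
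5. O. L. Mangasarian, "Linear complementarity problems solvable by a single linear program," Math. Prog. 10, 1976, 263-270.
6. O. L. Mangasarian, "Solution of linear complementarity problems by linear programming," University of Wisconsin Computer Sciences Technical Report #257, June 1975.
7. O. L. Mangasarian, "Characterization of linear complementarity problems as linear programs," Math. Prog. Study 7, 1978, 74-87.
8. W. D. Morris, Jr. & J. Lawrence, "Geometric properties of hidden Minkowski matrices," SIAM J. Matrix Anal. Appl. 10, 1989, 229-232.
9. K. G. Murty, "On the number of solutions to the complementarity problem and spanning properties of complementary cones," Linear Algebra and Appl. 5, 1972, 65-108.
10. J.-S. Pang & R. Chandrasekaran, "Linear complementarity problems solvable by a polynomially bounded pivoting algorithm," Math. Prog. Study 25, 1985, 13-27.
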